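\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Exact Second-Order Leakage of Strictly Less Noisy Wiretap Channels above the Secrecy Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least mutual information that a wiretap code must leak when its error probability $\varepsilon\in(0,1)$ is fixed. For every discrete memoryless wiretap channel whose main channel is strictly less noisy than the eavesdropper's, and every rate $R$ strictly between the secrecy capacity and the main channel capacity, we prove that it equals
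$(1-\varepsilon)\big(n\Lambda(R)+\kappa(R)\sqrt{n\log n}\big)+O(\sqrt{n/\log n})$.
Here $\Lambda$ is Wyner's leakage rate and $\kappa$ has a single-letter formula. A refined formula is accurate to $O(\log^2 n)$, and universal$_2$ hashing attains it. If the eavesdropper's mutual information is positive at all secrecy-optimal inputs, we also find the exact asymptotics when the number of message nats exceeds $n$ times the secrecy capacity by order $n^{(1+\gamma)/2}$, $0\le\gamma<1$. Finally, we show that the conjecture assumed in Akcay's achievability theorem is false, and that a stronger form of that theorem holds without it.
\end{abstract}

\section{Introduction}

Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck78} found the secrecy capacity $C_s$ of the wiretap channel. They also found the least rate $\Lambda(R)$ at which information leaks when the transmission rate $R$ exceeds $C_s$ and the error probability vanishes. For a fixed error probability $\varepsilon$, Graves and Wong \cite{graves} showed that the least leakage is $(1-\varepsilon)n\Lambda(R)+o(n)$. To our knowledge, no further term was known, and the scaling just above $C_s$ is described as not well understood in \cite{mahdavifar}. Second-order bounds under the variational distance criterion are given by Yang, Schaefer and Poor \cite{ysp}, and are tight for semi-deterministic channels. Under the mutual information criterion, Hayashi \cite{hayashi} bounds the leakage of codes built from hash functions, and Hayashi and Tan \cite{hayashi-tan} find the second-order leakage for hashing an i.i.d.\ source. Akcay \cite{akcay} carries the latter method over to degraded wiretap channels. Write $C_V$ and $C_U$ for the capacities of the main channel and of the eavesdropper's channel. Assuming a conjecture on R\'enyi entropies, \cite[Theorem 2]{akcay} bounds the leakage rate by $|R-(C_V-C_U)|^+$. For $n(C_V-C_U)+Ln^{(1+\gamma)/2}$ message nats, $0<\gamma<1$, it bounds the leakage by $(|L+c|^++o(1))n^{(1+\gamma)/2}$, where $c$ is a channel constant.

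Our aim is to replace these conditional upper bounds by the exact asymptotics of the best code. We do so when the main channel is strictly less noisy (Definition~\ref{def:strict}). This covers every degraded channel whose degrading matrix has no two rows with disjoint supports. Zero transition probabilities and non-unique optimal inputs are allowed. For $C_s<R<C_V$ and $0<\varepsilon<1$, the least leakage is
\[
(1-\varepsilon)\big(n\Lambda(R)+\kappa(R)\sqrt{n\log n}\big)+O\big(\sqrt{n/\log n}\big).
\]
The coefficient $\kappa(R)$ is the right derivative of $\Lambda$ at $R$, times the least standard deviation of the main channel's information density over the optimal inputs. If the eavesdropper's mutual information is positive at all inputs attaining $C_s$, we also settle the scale $n^{(1+\gamma)/2}$ of \cite{akcay} above $C_s$, and the scale $\sqrt n$ around $C_s$. The main work is the converse. We split a code into polynomially many classes, as in \cite{graves}, and change the measure at the price of a divergence penalty, as in Tyagi and Watanabe \cite{tw}. There the weight of the penalty is sent to infinity to obtain first-order results. We show that under our hypothesis a weight of order at most $\log n$ suffices, with a total loss of only two nats.

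Sections~\ref{sec:prelim} and \ref{sec:model} fix the notation and the model. Section~\ref{sec:types} approximates information densities by Gaussian variables. Section~\ref{sec:div} proves the change-of-measure inequality, and Section~\ref{sec:hash} recalls the hashing bound. In Section~\ref{sec:ach} we disprove the conjecture of \cite{akcay}, remove both the conjecture and the constant $c$ from its theorem, and prove a general achievability bound. That section needs no assumption on the channels. Section~\ref{sec:conv} gives the matching converse, and Section~\ref{sec:second} evaluates the two bounds to obtain the main result, Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

Alphabets are finite, logarithms are natural, and $|t|^+=\max\{t,0\}$. We use the notation of \cite{info}: $PV$ is the output distribution of a channel $V$ with input $P$, and mutual information is written $I(P;V)$ or $I(X\wedge Y)$. We put $V_x=V(\cdot|x)$ and write $\delta_x$ for the point mass at $x$. The variable $G$ is standard Gaussian, with distribution function $\Phi$.

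\begin{defn}
The conditional information variance of $V$ at $P$ is
\[
\sigma_V^2(P):=\sum_{x:P(x)>0}P(x)\operatorname{Var}_{Y\sim V_x}\Big[\log\frac{V(Y|x)}{PV(Y)}\Big].
\]
It is continuous in $P$, and hence bounded \cite[Lemma 62]{ppv}.
\end{defn}

\begin{defn}\label{def:strict}
A channel $V:\bX\to\bY$ is \emph{strictly less noisy} than $U:\bX\to\bE$ if there is $\eta\in(0,1)$ such that, for all distributions $P,P'$ on $\bX$,
\begin{equation}\label{eq:S}
D(PU\|P'U)\le\eta\,D(PV\|P'V).
\end{equation}
\end{defn}

A stochastic matrix $W$ contracts divergence at least by the factor $\max_{y,y'}\frac12\|W_y-W_{y'}\|_1$ \cite{cohen}. So \eqref{eq:S} holds for $U=W\circ V$ whenever no two rows of $W$ have disjoint supports.

\section{Channel Model}\label{sec:model}

The sender is connected to the legitimate receiver by a discrete memoryless channel (DMC) $V:\bX\to\bY$, and to the eavesdropper by a DMC $U:\bX\to\bE$. Output letters that no input can produce are deleted. A code of length $n$ has a uniform message $M$ on a set $\bM$, a randomized encoder $P_{X^n|M}$ and a decoder $d:\bY^n\to\bM$. With $r=\log|\bM|$, the least leakage is
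\[
\cL_n(r,\varepsilon):=\inf\{I(M\wedge E^n):\ \Pr(d(Y^n)\ne M)\le\varepsilon\},
\]
where the infimum is over all codes, and $\inf\emptyset=\infty$.

\begin{defn}
Let $\Delta(P):=I(P;V)-I(P;U)$. For $0\le R\le C_V$ let
\[
\Gamma(R):=\max\{\Delta(P):I(P;V)\ge R\},\qquad \Lambda(R):=R-\Gamma(R),
\]
and let $\Pi(R)$ be the set of maximizers. Under \eqref{eq:S}, $\Delta$ is concave (see \eqref{eq:gap}), so $\Gamma$ is concave and nonincreasing. The secrecy capacity is then $C_s=\Gamma(0)$ \cite{ck78}, and we put $\Pi:=\Pi(0)$. For $R<C_V$ let
\[
\sigma(R):=\min_{P\in\Pi(R)}\sigma_V(P),\qquad \kappa(R):=\Lambda'(R+)\,\sigma(R),
\]
where $\Lambda'(R+)\in[1,\infty)$ is the right derivative.
\end{defn}

Since $\Delta(P)\le I(P;V)$, we have $\Gamma(C_s)=C_s$ and $\Pi(C_s)=\Pi$.

Throughout, $n\ge4$. Let $w$ be the smallest positive entry of $V$ and $U$, and put
\[
\beta_n:=\begin{cases}2+\log(1/w)&\text{if $V$ and $U$ have no zero entry,}\\ 2+\log(n^2/w)&\text{otherwise,}\end{cases}
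\qquad \rho_n:=\beta_n\log n .
\]
Thus $\rho_n=O(\log n)$ in the first case, and $\rho_n=O(\log^2n)$ always. In both cases, for distributions $\pi,\pi'$ on $\bX$,
\begin{equation}\label{eq:ratio}
\pi\le n^2\pi'\quad\Longrightarrow\quad \pi V\le e^{\beta_n-2}\,\pi'V\ \text{ and }\ \pi U\le e^{\beta_n-2}\,\pi'U .
\end{equation}
The letter $K$ denotes constants that depend only on the channels and may change from line to line. In Section~\ref{sec:second} they may also depend on the fixed parameters $R,L,\gamma,\varepsilon$.

\section{Types and Information Densities}\label{sec:types}

A type always means a type of sequences in $\bX^n$, and $T_P^n$ is the set of sequences of type $P$.

\begin{lem}[{\cite[Lemmas 2.2 and 2.3]{info}}]\label{lem:types}
There are at most $(n+1)^{|\bX|}$ types. The uniform distribution on $T^n_P$ is pointwise at most $(n+1)^{|\bX|}P^n$.
\end{lem}

\begin{defn}
For $x^n\in T_P^n$ let
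\[
\imath_V(x^n,y^n):=\sum_{i=1}^n\log\frac{V(y_i|x_i)}{PV(y_i)},
\]
with value $-\infty$ if $V^n(y^n|x^n)=0$. The law of $\imath_V(x^n,Y^n)$ under $V^n(\cdot|x^n)$ depends only on $P$. Let $\Sigma_V(P)$ be a variable with this law, and let
\[
N_V(P):=nI(P;V)+\sqrt n\,\sigma_V(P)G,
\]
which has the same mean and variance. Define $\imath_U$, $\Sigma_U$ and $N_U$ in the same way.
\end{defn}

If $P(x)>0$ then $\delta_x\le nP$. By \eqref{eq:ratio} and the definition of $w$, each summand of $\Sigma_V(P)$ and $\Sigma_U(P)$ has absolute value at most $\beta_n$.

\begin{lem}\label{lem:gauss}
There is a constant $K_0$ such that, for every type $P$, the variables $\Sigma_V(P)$ and $N_V(P)$ can be coupled with
\[
\Pr\big(|\Sigma_V(P)-N_V(P)|>K_0\rho_n\big)\le1/n,\qquad \Ex|\Sigma_V(P)-N_V(P)|\le K_0\rho_n .
\]
The same holds for $U$.
\end{lem}
\begin{proof}
We use Sakhanenko's theorem \cite{sakhanenko}; see also \cite{zaitsev}. Let $\xi_i$ be independent and centered, with $\lambda\Ex[|\xi_i|^3e^{\lambda|\xi_i|}]\le\Ex\xi_i^2$ for some $\lambda>0$. Then $\sum_i\xi_i$ can be coupled with a centered Gaussian $N$ of the same variance $b^2$ so that $\Ex\exp(c\lambda|\sum_i\xi_i-N|)\le1+\lambda b$, where $c>0$ is absolute.

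Our centered summands are bounded by $2\beta_n$. Hence $\lambda=1/(4\beta_n)$ is admissible, and $1+\lambda b\le1+\sqrt n$. Markov's and Jensen's inequalities give the two claims.
\end{proof}

Both of our general bounds are stated through the following Gaussian problem. In it, $T$ stands for the logarithm of the size of a codebook, and $T=\infty$ for not sending the message.

\begin{defn}\label{def:plan}
Fix a real $r$. An \emph{atom} is a pair $(P,T)$, where $P$ is a type and $T\in[r,\infty]$. Its \emph{error} is $\Pr(N_V(P)<T)$ and its \emph{cost} is $\Ex|r-T+N_U(P)|^+$. For $T=\infty$ these are $1$ and $0$. A \emph{plan} is a finite mixture of atoms, and its error and cost are the corresponding averages. Let $F_n(r,\varepsilon)$ be the infimum of the costs of plans with error at most $\varepsilon$. It is nondecreasing in $r$.
\end{defn}

\section{Divergence Bounds}\label{sec:div}

\begin{lem}\label{lem:stab}
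Let $p,q,\tilde p$ be distributions with $\tilde p\ll p$ and $p\le e^{\beta-2}q$, where $\beta\ge2$. For $0<\theta\le1/\beta$,
\[
\Big|\Ex_{\tilde p}\log\frac pq-D(p\|q)\Big|\le\theta\beta D(p\|q)+\frac1\theta D(\tilde p\|p).
\]
\end{lem}
\begin{proof}
Let $\ell=\log(p/q)$ on the support of $p$, and let $\phi(t)=e^t-1-t$. We claim that
\[
\phi(\pm\theta\ell)\le\theta^2\beta\,\phi(-\ell).
\]
If $\ell\le0$, the power series gives $\phi(\pm\theta\ell)\le\phi(\theta|\ell|)\le\theta^2\phi(-\ell)$. If $0<\ell\le\beta-2$, then $\theta\ell\le1$, so
$\phi(\pm\theta\ell)\le\theta^2\ell^2\le\theta^2(2+\ell)\phi(-\ell)$.
The last step is equivalent to the elementary inequality $(2+\ell)e^{-\ell}\ge2-\ell$. This proves the claim.

Since $\Ex_pe^{-\ell}\le1$, we have $\Ex_p\phi(-\ell)\le D(p\|q)$. Hence
$\log\Ex_pe^{\pm\theta\ell}\le(\pm\theta+\theta^2\beta)D(p\|q)$.
Insert this in the variational inequality $\pm\theta\,\Ex_{\tilde p}\ell\le D(\tilde p\|p)+\log\Ex_pe^{\pm\theta\ell}$.
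\end{proof}

\begin{lem}\label{lem:pert}
Assume \eqref{eq:S}, and let $\alpha=1+2\beta_n/(1-\eta)$. If $\pi\le n^2\pi'$, $\tilde v\ll\pi V$ and $\tilde u\ll\pi U$ are distributions, then
\[
D(\tilde u\|\pi'U)\le D(\tilde v\|\pi'V)+\alpha\big[D(\tilde v\|\pi V)+D(\tilde u\|\pi U)\big].
\]
\end{lem}
\begin{proof}
Let $\delta=(1-\eta)/2$ and $\theta=\delta/\beta_n$. By \eqref{eq:ratio} and Lemma~\ref{lem:stab},
\begin{align*}
D(\tilde u\|\pi'U)&=D(\tilde u\|\pi U)+\Ex_{\tilde u}\log\frac{\pi U}{\pi'U}\le(1+\delta)D(\pi U\|\pi'U)+\alpha D(\tilde u\|\pi U),\\
D(\tilde v\|\pi'V)&\ge\Ex_{\tilde v}\log\frac{\pi V}{\pi'V}\ge(1-\delta)D(\pi V\|\pi'V)-\alpha D(\tilde v\|\pi V).
\end{align*}
Now use \eqref{eq:S} and $\eta(1+\delta)\le\eta+\delta=1-\delta$.
\end{proof}

\begin{thm}\label{thm:com}
Assume \eqref{eq:S}. Let $(M,X^n)$ have any distribution with $X^n\in T_P^n$. Let $\tilde Y^n$ and $\tilde E^n$ be generated from $(M,X^n)$ by arbitrary kernels for which
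\[
D_V:=\Ex D\big(P_{\tilde Y^n|MX^n}\|V^n(\cdot|X^n)\big),\qquad D_U:=\Ex D\big(P_{\tilde E^n|MX^n}\|U^n(\cdot|X^n)\big)
\]
are finite. Then
\[
I(M\wedge\tilde Y^n)-I(M\wedge\tilde E^n)\le\Ex\,\imath_V(X^n,\tilde Y^n)-\Ex\,\imath_U(X^n,\tilde E^n)+\frac{6\beta_n}{1-\eta}(D_V+D_U)+2 .
\]
\end{thm}
\begin{proof}
We first treat one letter. Let $(M,X,Y,E)$ have any law with $X$ in the support of $P$. Put $d_V=\Ex D(P_{Y|MX}\|V_X)$ and $d_U=\Ex D(P_{E|MX}\|U_X)$, and assume that both are finite. Expanding $I(MX\wedge Y)$ gives
\begin{equation}\label{eq:id}
I(M\wedge Y)=\Ex\log\frac{V(Y|X)}{PV(Y)}+d_V-D(P_Y\|PV)-I(X\wedge Y|M),
\end{equation}
and the same identity holds for $E$ and $U$. We compare the last two terms of these identities.

By convexity, $D(P_Y\|P_XV)\le d_V$ and $D(P_E\|P_XU)\le d_U$. Since $P_X\le nP$, Lemma~\ref{lem:pert} with $\pi=P_X$ and $\pi'=P$ gives
\begin{equation}\label{eq:a}
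D(P_E\|PU)\le D(P_Y\|PV)+\alpha(d_V+d_U).
\end{equation}
Next let $\pi_m=(1-\frac1n)P_{X|M=m}+\frac1nP$, so that $\delta_x\le n^2\pi_m$ whenever $P(x)>0$. Apply Lemma~\ref{lem:pert} with $\pi=\delta_x$ and $\pi'=\pi_m$ to the laws of $Y$ and $E$ given $(m,x)$, and average:
\begin{align}
I(X\wedge E|M)&\le\Ex D(P_{E|MX}\|\pi_MU)\nonumber\\
&\le\Ex D(P_{Y|MX}\|\pi_MV)+\alpha(d_V+d_U)\nonumber\\
&=I(X\wedge Y|M)+\Ex D(P_{Y|M}\|\pi_MV)+\alpha(d_V+d_U)\nonumber\\
&\le I(X\wedge Y|M)+d_V+\tfrac2n+\alpha(d_V+d_U).\label{eq:b}
\end{align}
The last step uses $\pi_m\ge(1-\frac1n)P_{X|M=m}$ and convexity. Since $2\alpha+2\le6\beta_n/(1-\eta)$, relations \eqref{eq:id}--\eqref{eq:b} yield
\begin{equation}\label{eq:one}
I(M\wedge Y)-I(M\wedge E)\le\Ex\log\frac{V(Y|X)}{PV(Y)}-\Ex\log\frac{U(E|X)}{PU(E)}+\frac{6\beta_n}{1-\eta}(d_V+d_U)+\frac2n .
\end{equation}

Now consider $n$ letters. The theorem involves only the laws of $(M,X^n,\tilde Y^n)$ and $(M,X^n,\tilde E^n)$. We may therefore take $\tilde Y^n$ and $\tilde E^n$ conditionally independent given $(M,X^n)$. With $Q_i=(\tilde Y^{i-1},\tilde E_{i+1}^n)$, telescoping $I(M\wedge\tilde Y^i\tilde E^n_{i+1})$ gives the identity of \cite{ck78},
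\[
I(M\wedge\tilde Y^n)-I(M\wedge\tilde E^n)=\sum_{i=1}^n\big[I(M\wedge\tilde Y_i|Q_i)-I(M\wedge\tilde E_i|Q_i)\big].
\]
Apply \eqref{eq:one} to $(M,X_i,\tilde Y_i,\tilde E_i)$ given each value of $Q_i$, average, and sum over $i$. By convexity, conditional independence and the chain rule,
\[
\sum_i\Ex D(P_{\tilde Y_i|MX_iQ_i}\|V_{X_i})\le\sum_i\Ex D(P_{\tilde Y_i|MX^nQ_i}\|V_{X_i})=\sum_i\Ex D(P_{\tilde Y_i|MX^n\tilde Y^{i-1}}\|V_{X_i})=D_V .
\]
The chain rule in reverse order bounds the corresponding sum for $U$ by $D_U$.
\end{proof}

\section{Universal Hashing}\label{sec:hash}

\begin{defn}[\cite{hayashi,akcay}]
A random map $f_S:\bA\to\bM$ with seed $S$ is \emph{c-universal$_2$} if $\Pr(f_S(a)=f_S(a'))\le1/|\bM|$ for $a\neq a'$, and every preimage $f_s^{-1}\{m\}$ has $|\bA|/|\bM|$ elements.
\end{defn}

Such maps exist whenever $|\bM|$ divides $|\bA|$: take a uniformly random map with preimages of equal size.

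A channel encoder $e_0:\bA\to\bX^n$ with decoder $d_0$ gives a \emph{hash code} as follows \cite{hayashi,tyagi}. The seed is public and independent of $M$. The sender draws $A$ uniformly from $f_S^{-1}\{M\}$ and sends $X^n=e_0(A)$, and the receiver outputs $f_S(d_0(Y^n))$. For each seed, $A$ is uniform on $\bA$, so the error probability is at most that of $(e_0,d_0)$. The leakage $I(M\wedge E^nS)$ equals $I(M\wedge E^n|S)$, so some fixed seed leaks no more than this. Upper bounds for hash codes are thus upper bounds on $\cL_n$.

The next lemma is the standard privacy amplification argument; compare \cite{hayashi,hayashi-tan}.

\begin{lem}\label{lem:hash}
Every hash code satisfies
\begin{equation}\label{eq:h0}
I(M\wedge E^nS)\le\Ex\log\big(1+|\bM|P_{A|E^n}(A|E^n)\big).
\end{equation}
Let $Q$ be a distribution on $\bE^n$ with $Q(E^n)>0$ almost surely, and let $u=\frac{|\bM|U^n(E^n|X^n)}{|\bA|Q(E^n)}$. Then, for $0<s\le\frac12$,
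\begin{equation}\label{eq:h1}
I(M\wedge E^nS)\le\Ex|\log u|^++2\log2,\qquad I(M\wedge E^nS)\le\tfrac1s(\Ex u^{2s})^{1/2}.
\end{equation}
\end{lem}
\begin{proof}
The leakage equals $\Ex\log\big(|\bM|\sum_aP_{A|E^n}(a|E^n)\mathbf 1\{f_S(a)=f_S(A)\}\big)$. The seed is independent of $(A,E^n)$, so Jensen's inequality over $S$ gives \eqref{eq:h0}.

The right side of \eqref{eq:h0} is $\Ex\log(1+uv)$, where $v=Q(E^n)/P_{E^n}(E^n)$ and $\Ex v\le1$. For the first bound in \eqref{eq:h1}, use $\log(1+uv)\le|\log u|^++\log2+\log(1+v)$ and Jensen's inequality. For the second, use $\log(1+uv)\le(uv)^s/s$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Achievability Bounds on the Wiretap Channel}\label{sec:ach}

In this section $V$ and $U$ are arbitrary DMCs. We begin in the setting of \cite{akcay}, where the channel code is given. There Lemma~\ref{lem:hash} is already enough.

\begin{thm}\label{thm:any}
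For every hash code, with $a:=\log|\bM|-\log|\bA|+nC_U$,
\[
I(M\wedge E^nS)\le\min\big\{|a|^++K\sqrt n,\ K\sqrt n\,e^{a/\sqrt n}\big\}.
\]
\end{thm}
\begin{proof}
Take $Q=Q_*^n$, where $Q_*$ is the capacity-achieving output distribution of $U$, so that $D(U_x\|Q_*)\le C_U$ for all $x$. Given $A$, the variable $\log u$ is a constant plus $n$ independent terms bounded by $K$, and its mean is at most $a$. Hence $\Ex|\log u|^+\le|a|^++K\sqrt n$. By Hoeffding's lemma, $\Ex u^{2s}\le e^{2sa+Kns^2}$. Apply \eqref{eq:h1} with $s=1/\sqrt n$.
\end{proof}

For $\log|\bA|\ge nC_V-O(\sqrt n)$, as used in \cite{akcay}, this gives every conclusion of \cite[Theorem 2]{akcay}. No conjecture is needed, and the constant $2U_c|\bX||\bE|$ of that theorem is replaced by $0$.

\begin{rem}\label{rem:conj}
Conjecture 1 of \cite{akcay} asserts that $H(A|E^n)-H_{1+s}(A|E^n)=O(\sqrt n)$ for $s=1/\sqrt n$ and all capacity-achieving codes, where $H_{1+s}(A|E^n)=-\frac1s\log\Ex[P_{A|E^n}(A|E^n)^s]$. It is false, even for codes with zero error.

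Let $V$ be noiseless on $\{0,1,2\}$, and let the eavesdropper see which letters are nonzero. Let $k=2n/3+O(1)$ maximize $\binom nk2^k$. Put $l=\lfloor n^{3/4}\rfloor$ and $N=\lfloor2^{-l}\binom n{k-l}\rfloor$, so that $N\le\binom nk$. Choose $N$ supports of size $k$ and $2^lN$ supports of size $k-l$, and let the code consist of all words with these supports. For large $n$,
\[
\log|\bA|=\log(2N2^k)\ge\log\Big[\binom n{k-l}2^{k-l}\Big]=n\log3-O(\sqrt n).
\]
Given $E^n$, the codeword is uniform on $2^k$ or on $2^{k-l}$ words, and each case has probability $\frac12$. So $H(A|E^n)=(k-l/2)\log2$, while $H_{1+s}(A|E^n)\le(k-l+\sqrt n)\log2$. The difference has order at least $n^{3/4}$.
\end{rem}

We now choose the channel code as well.

\begin{thm}\label{thm:ach}
For all $n\ge4$, $r=\log|\bM|$ and $\varepsilon\in(0,1)$,
\[
\cL_n(r,\varepsilon)\le F_n(r+K\rho_n,\ \varepsilon-2/n)+K\rho_n .
\]
\end{thm}
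\begin{proof}
Let $r'=r+K_0\rho_n+\log(4n(n+1)^{|\bX|})$. We may assume that $F_n(r',\varepsilon-2/n)$ is finite. Take a plan whose cost is within $1$ of it. Optimizing its weights is a linear program with two constraints, so we may assume that it has at most two atoms $(P_k,T_k)$.

The sender privately draws $k$ according to the weights. If $T_k=\infty$, it sends a fixed word. Otherwise it uses a hash code, with any c-universal$_2$ function, built on the following codebook. Put $\tau_k=T_k-K_0\rho_n$, and let $|\bA_k|$ be the largest multiple of $|\bM|$ not exceeding $e^{\tau_k}/(2n(n+1)^{|\bX|})$. Since $T_k\ge r'$, this multiple is positive, and so it is at least half of that bound. Thus
\begin{equation}\label{eq:size}
r-\log|\bA_k|\le r'-T_k .
\end{equation}
Draw the codewords $x^n_{k,a}$, $a\in\bA_k$, independently and uniformly from $T^n_{P_k}$. The receiver looks for a unique pair $(k,a)$ with $\imath_V(x_{k,a}^n,Y^n)\ge\tau_k$, and outputs the hash of $a$.

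By Lemma~\ref{lem:gauss}, the transmitted codeword fails its test with probability at most $\Pr(N_V(P_k)<T_k)+1/n$. Fix any $y^n$. By Lemma~\ref{lem:types} and Markov's inequality, an independent codeword of codebook $k'$ passes its test with probability at most $(n+1)^{|\bX|}e^{-\tau_{k'}}$. So some wrong codeword passes with probability at most $1/n$. Counting the fixed word as an error, the total error probability is at most $\varepsilon$. Fix codebooks for which this holds. The bound is then valid for all seeds.

Since $k$ is independent of $M$, revealing it cannot decrease the leakage. The fixed word leaks nothing. For finite $T_k$, apply \eqref{eq:h1} with $Q=(P_kU)^n$. By \eqref{eq:size}, the leakage given $k$ is at most $\Ex|r'-T_k+\Sigma_U(P_k)|^++2\log2$. By Lemma~\ref{lem:gauss}, this exceeds the cost of the atom by at most $K\rho_n$.
\end{proof}

\section{Converse Bounds on the Wiretap Channel}\label{sec:conv}

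\begin{thm}\label{thm:conv}
Assume \eqref{eq:S}. For all $n\ge4$, $r=\log|\bM|$ and $\varepsilon\in(0,1)$,
\[
\cL_n(r,\varepsilon)\ge F_n(r-K\rho_n,\ \varepsilon+3/n)-K\rho_n .
\]
\end{thm}
\begin{proof}
Take any code with error probability at most $\varepsilon$. For each pair $(m,x^n)$, let $\tau(m,x^n)$ be the least integer $\tau$ such that
\begin{equation}\label{eq:tau}
V^n\big(\{y^n:d(y^n)=m,\ \imath_V(x^n,y^n)\le\tau\}\,\big|\,x^n\big)\ge1/n,
\end{equation}
and let $\tau(m,x^n)=\infty$ if there is none. Let the class $Z$ be the pair formed by the type of $X^n$ and $\tau(M,X^n)$. Let $J=\lfloor\imath_U(X^n,E^n)\rfloor$. The information densities are almost surely bounded by $n\beta_n$, so $Z$ and $J$ each take at most $n^{K_1}$ values, for a constant $K_1$.

Call $z=(P,\tau)$ \emph{good} if $\tau<\infty$ and $P_Z(z)\ge n^{-K_1-1}$. The classes of smaller probability have total mass at most $1/n$. By the minimality of $\tau$, a pair in class $(P,\tau)$ is decoded correctly with probability at most $1/n+\Pr(\Sigma_V(P)>\tau-1)$. Hence
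\begin{equation}\label{eq:succ}
1-\varepsilon\le\frac2n+\sum_{z\text{ good}}P_Z(z)\Pr(\Sigma_V(P)>\tau-1).
\end{equation}

Fix a good $z=(P,\tau)$, and give $(M,X^n)$ its conditional law given $Z=z$. Generate $\tilde Y^n$ from $V^n(\cdot|X^n)$ conditioned on the set in \eqref{eq:tau}. Then $D_V\le\log n$, $\imath_V(X^n,\tilde Y^n)\le\tau$ and $d(\tilde Y^n)=M$. Each message has conditional probability at most $n^{K_1+1}e^{-r}$, so
\begin{equation}\label{eq:bob}
r-(K_1+1)\log n\le I(M\wedge\tilde Y^n)\le\Ex D\big(P_{\tilde Y^n|MX^n}\|(PV)^n\big)\le\tau+\log n .
\end{equation}

The law of $J$ given $(M,X^n)$ depends only on $P$. So $J$ is independent of $(M,X^n)$ given $Z=z$. Conditioning further on $J=j$ thus leaves the law of $(M,X^n)$ unchanged. It replaces $U^n$ by a kernel with $D_U=-\log P_{J|Z}(j|z)$, under which $\imath_U\ge j$. Apply Theorem~\ref{thm:com} to this kernel and to $\tilde Y^n$. By \eqref{eq:bob}, and since mutual information is nonnegative,
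\[
I(M\wedge E^n|Z=z,J=j)\ge|r-\tau+j|^+-K\beta_n\big(\log n-\log P_{J|Z}(j|z)\big).
\]
Average over $j$ and the good $z$. We have $I(M\wedge E^n)\ge I(M\wedge E^n|ZJ)-H(ZJ)$ and $H(J|Z)\le H(ZJ)\le2K_1\log n$. With Lemma~\ref{lem:gauss} this gives
\begin{equation}\label{eq:leak}
I(M\wedge E^n)\ge\sum_{z\text{ good}}P_Z(z)\,\Ex|r-\tau+N_U(P)|^+-K\rho_n .
\end{equation}

Finally, form a plan with weights $P_Z$. A good class gets the atom $(P,T)$ with $T=\tau-1-K_0\rho_n$, and every other class gets $T=\infty$. Put $r'=r-1-K_0\rho_n-(K_1+2)\log n$. By \eqref{eq:bob}, $T\ge r'$, so this is a plan for $r'$. By \eqref{eq:succ} and Lemma~\ref{lem:gauss}, its error is at most $\varepsilon+3/n$. Since $r'-T\le r-\tau$, its cost is at most the sum in \eqref{eq:leak}.
\end{proof}

\section{Second-Order Asymptotics}\label{sec:second}

It remains to evaluate $F_n$. The next lemma describes how $\Gamma(R)$ changes when $I(P;V)$ is lowered by $s\sigma_V(P)$.

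\begin{lem}\label{lem:sens}
Assume \eqref{eq:S}, and fix $0\le R<C_V$. Let $0\le s\le1$ and $\zeta\ge0$.
\begin{itemize}
\item[(i)] If a distribution $P$ satisfies $I(P;V)-s\sigma_V(P)\ge R-\zeta$, then
\[
\Delta(P)-s\sigma_V(P)\le\Gamma(R)-\kappa(R)s+K(s^2+\zeta).
\]
\item[(ii)] If $\nu:=s^2+\zeta+1/n$ is small enough, there is a type $P$ within $O(\sqrt\nu)$ of $\Pi(R)$ with
\[
I(P;V)-s\sigma_V(P)\ge R+\zeta,\qquad\Delta(P)-s\sigma_V(P)\ge\Gamma(R)-\kappa(R)s-K\nu .
\]
\end{itemize}
\end{lem}
\begin{proof}
Write $\sigma=\sigma(R)$ and $\mu=-\Gamma'(R+)\ge0$, so that $\kappa:=\kappa(R)=(1+\mu)\sigma$. Fix $P_0\in\Pi(R)$ with $\sigma_V(P_0)=\sigma$. Put
\[
\Theta(P)=\Delta(P)+\mu I(P;V),\qquad\Theta^*=\Gamma(R)+\mu R .
\]
By concavity, $\Delta(P)\le\Gamma(I(P;V))\le\Gamma(R)-\mu(I(P;V)-R)$. So $\Theta\le\Theta^*$, with equality on $\Pi(R)$, and $\mu(I(P_0;V)-R)=0$.

For any $P$ and $P_u=(1-u)P_0+uP$,
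\begin{equation}\label{eq:gap}
I(P_u;V)-(1-u)I(P_0;V)-uI(P;V)=(1-u)D(P_0V\|P_uV)+uD(PV\|P_uV).
\end{equation}
This identity holds for any two distributions, and by \eqref{eq:S} the same expression for $U$ is at most $\eta$ times as large. Therefore
$\Theta^*\ge\Theta(P_u)\ge(1-u)\Theta^*+u\Theta(P)+(1-\eta)uD(PV\|P_uV)$.
Dividing by $u$ and letting $u\downarrow0$ gives
\begin{equation}\label{eq:growth}
\Theta^*-\Theta(P)\ge(1-\eta)D(PV\|P_0V).
\end{equation}
Taking $P$ uniform shows that $P_0V$ has full support, and by \eqref{eq:S} so does $P_0U$. Also, $PV=P_0V$ for all $P\in\Pi(R)$.

Let $a_x=D(V_x\|P_0V)$, $b_x=a_x-D(U_x\|P_0U)$ and $h=\|PV-P_0V\|_1$. We have $\langle P,a\rangle-I(P;V)=D(PV\|P_0V)$, and likewise for $U$. With \eqref{eq:S} this gives
\begin{equation}\label{eq:lin}
0\le\langle P,a\rangle-I(P;V)\le Kh^2,\qquad0\le\langle P,b\rangle-\Delta(P)\le Kh^2 .
\end{equation}
So $\Pi(R)$ is the polytope of distributions with $PV=P_0V$, $\langle P,a\rangle\ge R$ and $\langle P,b\rangle\ge\Gamma(R)$. By Hoffman's theorem \cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. The function $\sigma_V^2$ is smooth near $\Pi(R)$, so $\sigma_V$ is Lipschitz there if $\sigma>0$. It follows that, for all $P$,
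\begin{equation}\label{eq:hoff}
\sigma_V(P)\ge\sigma-K\big(h+|R-I(P;V)|^++|\Gamma(R)-\Delta(P)|^+\big).
\end{equation}
If $\sigma=0$ this is trivial, and away from $\Pi(R)$ it holds after enlarging $K$.

(i) Put $\xi=\Gamma(R)-\Delta(P)$. If $\xi\ge\kappa s$ there is nothing to prove. Otherwise \eqref{eq:hoff} gives $\sigma_V(P)\ge\sigma-K(h+\zeta+s)$. By \eqref{eq:growth} and Pinsker's inequality,
\begin{align*}
\xi+s\sigma_V(P)&=\Theta^*-\Theta(P)+\mu(I(P;V)-R)+s\sigma_V(P)\\
&\ge\tfrac{1-\eta}2h^2+(1+\mu)s\sigma_V(P)-\mu\zeta\\
&\ge\kappa s+\tfrac{1-\eta}2h^2-Ksh-K(s^2+\zeta).
\end{align*}
Minimizing over $h$ proves (i).

(ii) If $I(P_0;V)>R$, then $\mu=0$. Any type $P$ within $O(1/n)$ of $P_0$ works, because $\Delta(P)=\Gamma(R)+O(1/n)$ and $s\sigma_V(P)\le s\sigma+O(s/\sqrt n)$.

Now let $I(P_0;V)=R$, and put $g=b+\mu a$. We have $\langle P_0,g\rangle=\Theta^*$. Moving from $P_0$ towards $\delta_x$ in \eqref{eq:lin} shows that $g_x\le\Theta^*$ for all $x$.

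We claim that some $x$ has $g_x=\Theta^*$ and $a_x>R$. If not, then for small $\delta>0$ we have $g_x+\delta a_x\le\Theta^*+\delta R$ for all $x$. By \eqref{eq:lin}, $\Delta(P)+(\mu+\delta)I(P;V)\le\Gamma(R)+(\mu+\delta)R$ for all $P$. This implies $\Gamma'(R+)\le-\mu-\delta$, a contradiction.

For such an $x$, put $c=a_x-R$ and $u=s\sigma/c+C\nu$, where $C\ge1$ is fixed below and $\nu\le C^{-2}$. Then $1/n\le u=O(\sqrt\nu)$. Let $P$ be a type within $O(1/n)$ of $(1-u)P_0+u\delta_x$. With constants independent of $C$,
\[
I(P;V)=R+cu+O(\nu),\qquad\Theta(P)=\Theta^*+O(\nu),\qquad\sigma_V^2(P)=\sigma^2+O(u).
\]
If $\sigma>0$, then $s\sigma_V(P)\le s\sigma+O(\nu)$. If $\sigma=0$, then $s\sigma_V(P)=O(\sqrt C\nu)$. In both cases
$I(P;V)-s\sigma_V(P)\ge R+cC\nu-O(\sqrt C\nu)$,
which is at least $R+\zeta$ for a large fixed $C$. For this $C$,
\[
\Delta(P)-s\sigma_V(P)=\Theta(P)-\mu I(P;V)-s\sigma_V(P)\ge\Gamma(R)-\kappa s-K\nu .\qedhere
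\]
\end{proof}

\begin{thm}\label{thm:main}
Let $V$ be strictly less noisy than $U$, fix $\varepsilon\in(0,1)$, and let $r=\log|\bM_n|$.
\begin{itemize}
\item[(a)] If $r=nR+O(1)$ with $C_s<R<C_V$, then
\[
\cL_n(r,\varepsilon)=(1-\varepsilon)\Big(n\Lambda(R)+\kappa(R)\sqrt{n\log n}\Big)+O\Big(\sqrt{n/\log n}\Big).
\]
\end{itemize}
For (b) and (c), assume also that $I(P;U)>0$ for all $P\in\Pi$.
\begin{itemize}
\item[(b)] If $r=nC_s+Ln^{(1+\gamma)/2}+O(1)$ with $L>0$ and $0<\gamma<1$, then
\[
\cL_n(r,\varepsilon)=(1-\varepsilon)\Big(Ln^{(1+\gamma)/2}+\sigma(C_s)\sqrt{\gamma\,n\log n}\Big)+O\Big(\sqrt{n/\log n}\Big).
\]
\item[(c)] If $r=nC_s+L\sqrt n+o(\sqrt n)$ with $L$ real, then $\cL_n(r,\varepsilon)=\breve\psi(\varepsilon)\sqrt n+o(\sqrt n)$. Here $\breve\psi$ is the lower convex envelope on $(0,1]$ of
\[
\psi(p):=\min_{P\in\Pi}\Ex\big|L-\sigma_V(P)\Phi^{-1}(p)+\sigma_U(P)G\big|^+\quad(0<p<1),\qquad\psi(1):=0 .
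\]
\end{itemize}
More precisely, in (a), and in (b) with $R=C_s$,
\begin{equation}\label{eq:fine}
\cL_n(r,\varepsilon)=(1-\varepsilon)\inf_{t\ge0}\frac{r-n\Gamma(R)+\kappa(R)\sqrt n\,t}{\Phi(t)}+O(\rho_n).
\end{equation}
\end{thm}
\begin{proof}
By Theorems~\ref{thm:ach} and \ref{thm:conv}, it suffices to prove the same formulas for $F_n(r',\varepsilon')$, where $r'=r+O(\rho_n)$ and $\varepsilon'=\varepsilon+O(1/n)$. In (b) and (c), $I(P;V)>C_s$ on $\Pi$. Hence $C_s<C_V$, $\Gamma'(C_s+)=0$ and $\kappa(C_s)=\sigma(C_s)$.

We treat (a) and (b) together. Let $\kappa=\kappa(R)$ and $\omega=r-n\Gamma(R)$, and let $\Psi_n$ be the infimum in \eqref{eq:fine}. In (a), $\omega=n\Lambda(R)+O(1)$ with $\Lambda(R)\ge R-C_s>0$. In (b), $\omega=Ln^{(1+\gamma)/2}+O(1)$.

\emph{Expansion of $\Psi_n$.} Put $B=\omega/\sqrt n$ and $t_*=\sqrt{2\log B}$. Since $\Phi(-t_*)\le1/(Bt_*)$, the choice $t=t_*$ gives $\Psi_n/\sqrt n\le B+\kappa t_*+O(1/t_*)$.

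Conversely, $(B+\kappa t)/\Phi(t)\ge B+\kappa t+B\Phi(-t)$. For $t\ge t_*$ this is at least $B+\kappa t_*$. For $0\le t\le t_*$, put $y=t_*(t_*-t)\le t_*^2-t^2$. The Gaussian tail bound $\Phi(-t)\ge ce^{-t^2/2}/t_*$, with $c>0$ absolute, gives
\[
B\Phi(-t)\ge ce^{y/2}/t_*\ge(\kappa y-K)/t_*=\kappa(t_*-t)-K/t_* .
\]
Therefore $\Psi_n=\omega+\kappa\sqrt n\,t_*+O(\sqrt n/t_*)$. We have $t_*^2=\log n+O(1)$ in (a), and $t_*^2=\gamma\log n+O(1)$ in (b). So both parts follow from \eqref{eq:fine}.

\emph{Lower bound in \eqref{eq:fine}.} Let $(P,T)$ be an atom for $r'$ with error $1-q$. We show that its cost is at least $q\Psi_n-K\rho_n$. Averaging over a plan then gives the bound, because $\Psi_n=O(n)$. For $q\le1/n$ the claim is trivial. Otherwise we use that the cost is at least $r'-T+nI(P;U)$, and that $T\ge r'\ge nR-O(\rho_n)$.

If $1/n<q<1/2$, then $T\le nI(P;V)+K\sqrt{n\log n}$. Lemma~\ref{lem:sens}(i) with $s=0$ shows that the cost is at least $\omega-K\sqrt{n\log n}$. This exceeds $\Psi_n/2$ for large $n$.

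If $q\ge1/2$, put $t_n=2\sqrt{\log n}$ and $t=\min\{\Phi^{-1}(q),t_n\}$. Then $q\le\Phi(t)+n^{-2}$ and $T\le nI(P;V)-\sqrt n\,\sigma_V(P)t$, also when $\sigma_V(P)=0$. Apply Lemma~\ref{lem:sens}(i) with $s=t/\sqrt n$ and $\zeta=O(\rho_n/n)$. The cost is at least
\[
\omega+\kappa\sqrt n\,t-K\rho_n\ge\Phi(t)\Psi_n-K\rho_n\ge q\Psi_n-K\rho_n .
\]

\emph{Upper bound in \eqref{eq:fine}.} Since $\Phi(t_n)\ge1-n^{-2}$, restricting the infimum to $[0,t_n]$ changes it by $o(1)$. Let $t$ attain the restricted infimum. As $\Psi_n/\omega\to1$, we have $\Phi(t)\to1$.

Take $P$ from Lemma~\ref{lem:sens}(ii) with $s=t/\sqrt n$ and $\zeta=K\rho_n/n$, and put $T=nI(P;V)-\sqrt n\,\sigma_V(P)t$. Then $T\ge r'$. In (a) this is the first inequality of that lemma. In (b) it holds for large $n$ because $P$ approaches $\Pi$, where $I(\cdot\,;V)>C_s$.

The atom $(P,T)$ has error at most $1-\Phi(t)$. The Gaussian variable $r'-T+N_U(P)$ has mean at most $\omega+\kappa\sqrt n\,t+K\rho_n$ and variance $O(n)$. Since $\omega/\sqrt n$ grows as a power of $n$, the cost is at most this bound on the mean plus $o(1)$. Give the atom the weight $(1-\varepsilon')/\Phi(t)$, which is at most $1$ for large $n$, and give the remaining weight to $T=\infty$. This plan has error at most $\varepsilon'$ and cost at most $(1-\varepsilon)\Psi_n+K\rho_n$.

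\emph{Upper bound in (c).} For $p\in(0,1)$, take a type $P$ within $O(1/n)$ of a minimizer in $\psi(p)$, and put $T=nI(P;V)+\sqrt n\,\sigma_V(P)\Phi^{-1}(p)$. For large $n$, $T\ge r'$. The error of this atom is at most $p$. By \eqref{eq:lin}, $n\Delta(P)=nC_s+O(1)$, so its cost is $(\psi(p)+o(1))\sqrt n$. For $p=1$ take $T=\infty$. Finite mixtures of these atoms give $\limsup F_n(r',\varepsilon')/\sqrt n\le\breve\psi(\varepsilon_0)$ for every $0<\varepsilon_0<\varepsilon$. Let $\varepsilon_0\uparrow\varepsilon$ and use the continuity of the convex function $\breve\psi$ on $(0,1)$.

\emph{Lower bound in (c).} Let $\ell$ be a supporting line of $\breve\psi$ at $\varepsilon$. It suffices to show that, uniformly over atoms, an atom with error $p$ has cost at least $(\ell(p)-o(1))\sqrt n$. By compactness, we need only check this along sequences of atoms $(P_n,T_n)$ with $P_n\to P$ and errors $p_n\to p$.

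If $p=1$, use $\ell(1)\le0$. Otherwise fix $p'\in(p,1)$. Eventually $T_n\le nI(P_n;V)+\sqrt n\,\sigma_V(P_n)\Phi^{-1}(p')$, so the cost divided by $\sqrt n$ is at least
\[
\Ex\big|L+o(1)+\sqrt n\,(C_s-\Delta(P_n))-\sigma_V(P_n)\Phi^{-1}(p')+\sigma_U(P_n)G\big|^+ .
\]
If $P\notin\Pi$, this tends to infinity. If $P\in\Pi$, its lower limit is at least $\psi(p')\ge\ell(p')$, because $\Delta(P_n)\le C_s$. Let $p'\downarrow p$.
\end{proof}

\begin{rem}
Evaluating $\Delta$ at a capacity-achieving input of $V$ gives $\Lambda(R)\le R-(C_V-C_U)$. So the leading coefficient in (a) is strictly below the bound of \cite{akcay}. As an example, let $V$ and $U$ be binary symmetric with crossover probabilities $0<p<p'<\frac12$. Then $C_s=C_V-C_U$, and for $C_s<R<C_V$,
\[
\cL_n(r,\varepsilon)=(1-\varepsilon)\Big(n(R-C_s)+\sqrt{p(1-p)}\,\log\frac{1-p}p\,\sqrt{n\log n}\Big)+O\Big(\sqrt{n/\log n}\Big).
\]
\end{rem}

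\begin{rem}
In (a) and (b), a single hash code attains \eqref{eq:fine}, with any c-universal$_2$ function. The plan has one finite atom, of weight $\lambda$, say. In the codebook of Theorem~\ref{thm:ach}, keep the $\lceil\lambda|\bA|\rceil$ most reliable codewords, and map the other $N_0$ indices to one fixed word. The error bound is preserved. Those indices have $P_{A|E^n}\le1/N_0$, so they add at most $\frac{N_0}{|\bA|}\log(1+|\bM|/N_0)\le1$ to \eqref{eq:h0}. The remaining indices are bounded as in \eqref{eq:h1}.

Withholding the message with some probability is a known device for wiretap codes \cite{graves,ysp}. It also produces $\sqrt{n\log n}$ terms in coding under a long-term power constraint \cite{power} and in variable-length feedback coding \cite{yavas}.
\end{rem}

\begin{rem}
Degradedness alone does not imply (a). Let $U=V$ be binary symmetric with crossover probability in $(0,\frac12)$, and let $0<R<C_V$. Then $\Lambda(R)=R$ and $\kappa(R)>0$. But a code with exponentially small error, used with probability just above $1-\varepsilon$, leaks at most $(1-\varepsilon)r+o(1)$. We do not determine the second-order term for all degraded channels that violate \eqref{eq:S}.
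\end{rem}

\section{Conclusion}

For strictly less noisy wiretap channels, we reduced the least leakage to one Gaussian optimization problem, up to shifts of $O(\log^2n)$ in the message length and the leakage, and of $O(1/n)$ in the error probability. At fixed error probability this gives the exact $\sqrt{n\log n}$ term at all rates strictly between $C_s$ and $C_V$, and shows that universal$_2$ hashing attains it. When the eavesdropper's mutual information is positive at all secrecy-optimal inputs, it also gives the exact asymptotics on the scales $n^{(1+\gamma)/2}$ and $\sqrt n$ near $C_s$. The achievability theorem of \cite{akcay} holds in a stronger form for all DMCs, although the conjecture it assumed is false.

\end{document}
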